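\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,fullpage,natbib,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{Optimal testing of the independence of errors and covariates\\ in large linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much dependence between the errors and the covariates of a linear model can be detected when $p$ coefficients have to be estimated from $n$ observations. If the error density varies with a $d$-dimensional covariate and has Sobolev smoothness $s\geq 1$, then the minimax squared $L_2$ separation is of order
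\[
\biggl\{\frac{p}{n\log(1+p/p_n^*)}\biggr\}^{s},\qquad p_n^*=n^{1-4/(4s+d+1)},
\]
for every $p$ up to a constant multiple of $n$. The same holds for mutual information on classes where the two measures are comparable. Fitting the model is therefore free of cost if and only if $p=O(p_n^*)$, and the rate is logarithmic when $p$ is proportional to $n$. The lower bound holds even if the errors and the design are known to be standard normal. The upper bound is attained by an explicit test, based on modified residuals, whose size is controlled in finite samples for every error distribution and every design distribution.
\end{abstract}

\section{Introduction}

Much of the inference carried out in a linear model supposes that the errors are independent of the covariates. The errors are not observed, so this assumption is checked on residuals, and two questions arise. First, residuals depend on the covariates even when the errors do not, so how should a test be calibrated? Second, how much of the evidence against the model is destroyed by fitting it? Both questions become more pressing as the number of covariates grows.

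Our starting point is the work of \citet[Section~5]{BS17}, who test this hypothesis by estimating the mutual information between covariates and residuals. They point out that permuting residuals does not give exchangeable statistics, and obtain a finite-sample guarantee by assuming that the error distribution is known up to scale. For a fixed number of covariates, their Theorem~6 shows that mutual information of larger order than $n^{-1/2}$ is detected. \citet{SS14} allow an unknown error distribution and prove that a bootstrap kernel test is asymptotically valid and consistent against fixed alternatives, again in fixed dimension. Asymptotic tests for nonparametric regression include those of \citet{EVK08}, \citet{N09} and \citet{WSMG26}, while \citet{SB18} calibrate tests for large linear models by simulating Gaussian errors.

When both variables are observed, the minimax theory of independence testing is well developed. For Sobolev smoothness $s$ and total dimension $d+1$, the critical squared $L_2$ separation is $n^{-4s/(4s+d+1)}$; see \citet{LY19}, \citet{BKS21}, \citet{ALMM22} and, for H\"older classes, \citet{KBW22}. For some purposes residuals are as good as errors \citep{E05}, but in large linear models their distribution is distorted \citep{M96}. In particular, \citet{EKP18} observe that prediction errors behave like the true errors convolved with Gaussian noise, and Gaussian deconvolution is known to have logarithmic rates \citep{F91,B07}. That observation concerns one particular summary of the data, and does not limit what other procedures might achieve. We are not aware of earlier minimax results for testing the independence of errors and covariates in linear models of growing dimension.

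A separate literature constructs finite-sample tests of a regression coefficient under exchangeable errors \citep{LB21,WWW22,G24,LZZ26}. Its central device, which we borrow, is to adjust for a permuted copy of the design as well as for the design itself. The validity theorem of \citet{G24} covers general statistics, and \citet{HMZ24} use this approach to compare dispersions. These papers do not study optimality against nonparametric alternatives.

To state the problem, let $(X_i,W_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a triple $(X,W,Y)$ with distribution $P$ on $[0,1]^d\times\R^p\times\R$. Here $Y$ is the response, $W$ contains the regressors, and $X$ is the covariate against which one would plot the residuals. It may be a function of $W$. We test
\[
H_0:\ Y-W^T\beta\ \text{ is independent of }(X,W)\text{ for some }\beta\in\R^p.
\]
Our main result, Theorem~\ref{Thm:Main}, identifies the minimax separation up to constants, for all $p$ between $1$ and a constant multiple of $n$. The rate for observed errors is attainable precisely when $p$ is at most of order $n^{1-4/(4s+d+1)}$. Beyond this point no procedure can avoid a deconvolution problem with noise variance of order $p/n$. Throughout this range of $p$, knowing the error distribution does not improve the rate, and requiring finite-sample validity does not worsen it.

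There are two main ingredients. The lower bound rests on an exact formula for the second moment of a likelihood ratio in which $\beta$ has been integrated out. For the upper bound, we perturb each residual so that its estimation error depends on the true covariate and on an independent decoy in exactly the same way. Comparing the two cancels the dependence created by fitting, and we show that the dependence of the errors on $X$ survives the comparison up to the highest order of frequency that the lower bound permits.

Section~\ref{Sec:Boundary} defines the alternatives and states the main result. Sections~\ref{Sec:Known} and~\ref{Sec:Unknown} contain the lower bound and the test respectively, and all proofs are collected in Section~\ref{Sec:Proofs}.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L_2$ norm on $[0,1]^d$ and $\|\cdot\|_{\op}$ for the operator norm. The Sobolev norm of a function $h$ on Euclidean space, with Fourier transform $\hat h$, is given by $\|h\|_{H^s}^2:=\int(1+|t|^2)^s|\hat h(t)|^2\,dt$. The standard normal density is $\phi$, the imaginary unit is $\ii$, and $A\succeq B$ means that $A-B$ is non-negative definite. Finally, $a\lesssim b$ means that $a\leq Cb$, where $C$ depends only on $d$, $s$ and the constant $L$ introduced below.

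\section{The detection boundary}
\label{Sec:Boundary}

\subsection{Alternatives and measures of dependence}

Suppose that $W$ and $Y$ have finite second moments and that $\Sigma:=\Cov(W)$ is positive definite. Like \citet{BS17}, we define the error through the population least squares coefficient:
\[
\beta_0:=\Sigma^{-1}\Cov(W,Y),\qquad \epsilon:=Y-W^T\beta_0 .
\]
Any intercept is absorbed into $\epsilon$. Let $f(z|x)$ be the conditional density of $\epsilon$ given $X=x$, let $f_\epsilon$ be its marginal density, and put
\[
g(x,z):=f(z|x)-f_\epsilon(z),\qquad m(x):=\E(\epsilon|X=x)-\E(\epsilon).
\]
For $s\geq1$ and $L\geq1$, let $\mathcal{P}_{p}(s,L)$ be the class of distributions with the following properties.
\begin{enumerate}[(i)]
\item The density of $X$ takes values in $[1/L,L]$, and $\E\{(v^TW)^8|X\}\leq L(v^T\Sigma v)^4$ almost surely, for all $v\in\R^p$.
\item The error $\epsilon$ is conditionally independent of $W$ given $X$. For each $x$, the density $f(\cdot|x)$ is absolutely continuous, with
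\[
\int z^4f(z|x)\,dz\leq L,\qquad \int\frac{\{\partial_zf(z|x)\}^2}{f(z|x)}\,dz\leq L.
\]
\item The functions $g$ and $m$ have extensions to $\R^{d+1}$ and $\R^d$ respectively whose $H^s$ norms are at most $L$.
\end{enumerate}
Condition (i) leaves the conditional distribution of $W$ given $X$ unrestricted apart from a moment bound; it need not be known, nor vary smoothly with $X$. The moments in (i) and (ii) are uncentred, so $W$ and $\epsilon$ should be roughly centred. The first part of (ii) says that the model fails only through $X$. It is automatic when $W$ consists of $X$ and transformations of $X$, as in the data example of \citet{BS17}. The class allows a misspecified mean, heteroscedasticity and changes in the shape of the error distribution.

We measure dependence by
\[
D(P):=\int_{[0,1]^d}\int_\R g(x,z)^2\,dz\,dx
\]
and by the mutual information $I(P):=I(X;\epsilon)$, which by (ii) equals $I\bigl((X,W);\epsilon\bigr)$. On $\mathcal{P}_p(s,L)$, each vanishes if and only if $H_0$ holds. Since $f(z|x)\leq\int|\partial_zf|\leq L^{1/2}$, and Kullback--Leibler divergence dominates squared Hellinger distance, we always have
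\begin{equation}
\label{Eq:DI}
D(P)\leq4L^{3/2}I(P).
\end{equation}
A reverse inequality may fail if the dependence lies far out in the tails. For statements about mutual information we therefore use the subclass
\[
\mathcal{P}'_p(s,L):=\{P\in\mathcal{P}_p(s,L):I(P)\leq L^2D(P)\}.
\]
Bounding $I(P)$ by a $\chi^2$ divergence shows that this contains, for example, every member of $\mathcal{P}_p(s,L)$ with $f_\epsilon\geq1/L$ wherever $g\neq0$.

\subsection{Main result}

Fix $q,\gamma\in(0,1)$ with $q+\gamma<1$. We call a test \emph{valid} if it rejects with probability at most $q$ under every distribution satisfying $H_0$, whether or not (i)--(iii) hold. Let $\rho_{n,p}$ be the infimum of those $b>0$ for which some valid test has power at least $1-\gamma$ against every $P\in\mathcal{P}_p(s,L)$ with $D(P)\geq b$. Define $\rho'_{n,p}$ in the same way, using $\mathcal{P}'_p(s,L)$ and $I(P)$. Finally, let
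\begin{equation}
\label{Eq:Rate}
p_n^*:=n^{1-\frac{4}{4s+d+1}},\qquad T_{n,p}:=\biggl\{\frac np\log\Bigl(1+\frac p{p_n^*}\Bigr)\biggr\}^{1/2},\qquad b_{n,p}:=T_{n,p}^{-2s}.
\end{equation}

\begin{thm}
\label{Thm:Main}
Let $d\in\mathbb{N}$, $s\geq1$ and $L\geq105$. There exist $c,C>0$, depending only on $d,s,L,q$ and $\gamma$, such that whenever $1\leq p\leq cn$,
\[
C^{-1}b_{n,p}\leq\rho_{n,p}\leq Cb_{n,p}\qquad\text{and}\qquad C^{-1}b_{n,p}\leq\rho'_{n,p}\leq Cb_{n,p}.
\]
\end{thm}

The number $105$ is the eighth moment of the standard normal distribution, and ensures that Gaussian designs satisfy (i). For any fixed $\eta>0$,
\[
b_{n,p}\asymp
\begin{cases}
n^{-4s/(4s+d+1)}&\text{if }p\leq p_n^*,\\
\{p/(n\log n)\}^s&\text{if }n^\eta p_n^*\leq p\leq n,
\end{cases}
\]
and \eqref{Eq:Rate} also describes the transition between these regimes. The ratio of $b_{n,p}$ to the rate for observed errors is bounded if and only if $p/p_n^*$ is bounded. For instance, when $d=1$ and $s=2$, one may fit $n^{3/5}$ coefficients and still detect dependence of order $n^{-4/5}$. With $p$ proportional to $n$, the best possible rate is $1/\log^2n$.

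Theorem~6 of \citet{BS17} requires smoothness greater than $(d+1)/2$, and in that range $b_{n,p}=o(n^{-2/3})$ for fixed $p$. Their rate $n^{-1/2}$ is therefore not a price of estimating $\beta_0$. The two sets of assumptions are not nested, however, since theirs allow $X$ to be unbounded and do not compare $I(P)$ with $D(P)$.

\section{The case of a known error distribution}
\label{Sec:Known}

The lower bound already holds in a very favourable submodel. Let $h:[0,1]^d\times\R\to[-1/2,1/2]$ be odd in its second argument, with $\int h(x,z)\,dx=0$ for all $z$. Write $P_{\beta,h}$ for the distribution under which $(X,\epsilon)$ has density $\phi(z)\{1+h(x,z)\}$, the vector $W\sim N_p(0,I)$ is independent of $(X,\epsilon)$, and $Y=W^T\beta+\epsilon$. Then $X$ is uniform, $\epsilon$ is standard normal and $\beta_0=\beta$. Let $\Psi_q$ be the set of tests $\psi$ with $\sup_\beta\E_{P_{\beta,0}}(\psi)\leq q$. It contains every valid test, as well as tests that use full knowledge of the distributions of the errors and the covariates.

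\begin{thm}
\label{Thm:Lower}
Let $d\in\mathbb{N}$, $s\geq1$, $L\geq105$ and $\eta>0$. There exists $c>0$, depending only on $d,s$ and $\eta$, such that for all $n\geq2$, all $1\leq p\leq n$ and all $\psi\in\Psi_q$,
\[
\inf\bigl\{\E_P(\psi):P\in\mathcal{P}_p'(s,L),\ D(P)\geq cb_{n,p}\bigr\}\leq q+\eta .
\]
\end{thm}

The mechanism is seen most clearly in an analogue of the sinusoidal densities studied numerically by \citet[Section~6.2]{BS17}, namely
\begin{equation}
\label{Eq:Sin}
h(x,z)=a\sin(2\pi x_1)\sin(tz),\qquad 0<a\leq1/2,\quad t\geq1.
\end{equation}
Here the mutual information is of order $a^2$ whatever the frequency $t$. If the errors were observed, this alternative could be detected as soon as $na^2\to\infty$. With $\beta$ unknown there is a sharp limit of resolution, even for a test that is told $a$ and $t$.

\begin{thm}
\label{Thm:Resolution}
Let $h$ be given by \eqref{Eq:Sin}, where $a$, $t$ and $p\leq n/2$ depend on $n$ in such a way that $na^2\to\infty$ and $na^2/p\to0$. Put $t_*:=\{(n/p)\log(na^2)\}^{1/2}$. Then
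\[
\sup_{\psi\in\Psi_q}\inf_{\beta\in\R^p}\E_{P_{\beta,h}}(\psi)\to
\begin{cases}
q&\text{if }\liminf t/t_*>1,\\
1&\text{if }\limsup t/t_*<1.
\end{cases}
\]
\end{thm}

The frequency $t_*$ solves $na^2e^{-t^2p/n}=1$. This is the equation that would arise if each error were observed with independent $N(0,p/n)$ noise.

\section{The case of an unknown error distribution}
\label{Sec:Unknown}

It is instructive to see first what goes wrong with ordinary residuals. Let $X$ be uniform on $[0,1]$, let $W|X\sim N_p\bigl(0,(1+X)I\bigr)$, and let $\epsilon\sim N(0,1)$ be independent of both, so that $H_0$ holds. Suppose that $\beta_0$ is estimated from a separate sample, with error $\delta$. Given $\delta$ and $X$, the residual is $N\bigl(0,1+(1+X)|\delta|^2\bigr)$. For least squares, $|\delta|^2$ is of order $p/n$, so the dependence between $X$ and the residual, measured as in $D$, is of order $(p/n)^2$. This is of larger order than $b_{n,p}$ whenever $s\geq2$ and $p/p_n^*\to\infty$. The spurious dependence must therefore be removed to high accuracy, without knowledge of the design distribution.

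Let $K:=\lceil\log_2(1/q)\rceil$ and $N:=\lfloor n/\{6(K+1)\}\rfloor$, and assume that $N\geq1$. Form $K+1$ disjoint folds of $6N$ observations, and divide each fold into three groups of $N$ pairs. Within a group, denote the $i$th pair by $(X_i,W_i,Y_i)$, $(X_i',W_i',Y_i')$. On each of the first two groups, compute
\begin{equation}
\label{Eq:LS}
\hat\beta:=G^{-1}\sum_{i=1}^NV_i(Y_i-Y_i'),\qquad\text{where } V_i:=W_i-W_i'\ \text{ and }\ G:=\sum_{i=1}^NV_iV_i^T,
\end{equation}
and call the results $\hat\beta_1$ and $\hat\beta_2$. Taking differences within pairs is a standard way of symmetrising errors \citep[e.g.][]{HP94}. On the third group, define the \emph{decoy residuals}
\[
R_i:=Y_i-\tfrac12W_i^T(\hat\beta_1+\hat\beta_2)-\tfrac12W_i'^T(\hat\beta_1-\hat\beta_2),\qquad i=1,\ldots,N.
\]
The last term is noise that is added on purpose. If $Y_i=W_i^T\beta+\epsilon_i$ and $\delta_k:=\hat\beta_k-\beta$, then
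\begin{equation}
\label{Eq:R}
R_i=\epsilon_i-U_{i1}^T\delta_1-U_{i2}^T\delta_2,\qquad U_{i1}:=\frac{W_i+W_i'}2,\quad U_{i2}:=\frac{W_i-W_i'}2 .
\end{equation}
Exchanging the covariates with their decoys thus has the same effect on the residuals as changing the sign of $\delta_2$. For a function $u$ on $[0,1]^d\times\R$, define the contrast
\[
S(u):=\frac1N\sum_{i=1}^N\bigl\{u(X_i,R_i)-u(X_i',R_i)\bigr\}.
\]
If either of the matrices $G$ is singular, set $S:=0$. The folds yield independent contrasts $S_0,\ldots,S_K$.

Now let $T:=T_{N,p}$ and $J:=\lceil N^{2/(4s+d+1)}\rceil$. Partition $[0,1]^d$ into $J^d$ equal cubes, let $\mathcal{V}$ be the space of functions that are polynomials of degree less than $s$ on each cube, and let $(v_j)$ be an orthonormal basis of $\mathcal{V}$. Write $\iota(z):=z$, $e_t(z):=e^{\ii tz}$ and $(v\otimes u)(x,z):=v(x)u(z)$, and set
\begin{equation}
\label{Eq:IP}
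\langle S,\tilde S\rangle:=\sum_jS(v_j\otimes\iota)\tilde S(v_j\otimes\iota)+\frac1{2\pi}\sum_j\int_{-T}^TS(v_j\otimes e_t)\overline{\tilde S(v_j\otimes e_t)}\,dt.
\end{equation}
This quantity is real. It can be computed as a double sum over the two folds, by applying $S$ and $\tilde S$ to the two arguments of the kernel
\begin{equation}
\label{Eq:Kernel}
\bigl((x,z),(\tilde x,\tilde z)\bigr)\mapsto\sum_jv_j(x)v_j(\tilde x)\biggl\{z\tilde z+\frac{\sin\bigl(T(z-\tilde z)\bigr)}{\pi(z-\tilde z)}\biggr\}.
\end{equation}
The \emph{decoy test} rejects $H_0$ if and only if $\langle S_0,S_k\rangle>0$ for every $k=1,\ldots,K$. The use of decoys is in the spirit of knockoffs \citep{BC15}, and calibration by agreement of signs across folds is as in \citet{KBW24}.

\begin{lemma}
\label{Lemma:Size}
Under any distribution satisfying $H_0$, the contrasts $S$ and $-S$ have the same distribution. Consequently, the decoy test has size at most $2^{-K}\leq q$.
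\end{lemma}

No moments or densities are needed here, and the lemma holds for any choice of $T$ and $\mathcal{V}$. The next result gives the power of the test.

\begin{thm}
\label{Thm:Power}
Let $d\in\mathbb{N}$, $s\geq1$ and $L\geq1$. There exist $c,C>0$, depending only on $d,s$ and $L$, such that if $1\leq p\leq cN$, then for every $P\in\mathcal{P}_p(s,L)$ with $D(P)>0$,
\[
\Pb_P(\text{the decoy test does not reject }H_0)\leq\frac{CKb_{N,p}}{D(P)}\leq CK\Bigl(\frac nN\Bigr)^s\frac{b_{n,p}}{D(P)}.
\]
\end{thm}

Since $K$ is logarithmic in $1/q$, the test can also be used when the relevant covariate is unknown. Given $M$ candidates for $X$, such as the $p$ regressors in turn after transformation to $[0,1]$, apply it to each at level $q/M$. If one candidate satisfies (i)--(iii) and $p\log(eM)/n$ is sufficiently small, then Theorem~\ref{Thm:Power} shows that dependence of order $b_{n,p}\log^{s+1}(eM)$ is detected. This formalises the practice of plotting residuals against every covariate.

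These results concern rates. The sample splitting is wasteful in terms of constants, and we make no claim about performance in small samples. We also leave open the case $cn<p<n$, and alternatives under which $\epsilon$ depends on $W$ even after conditioning on $X$.

\section{Proofs}
\label{Sec:Proofs}

We begin with some elementary facts about \eqref{Eq:Rate}. Put $\ell_{n,p}:=\log(1+p/p_n^*)$ and $\bar T_n:=n^{2/(4s+d+1)}$. Then
\begin{equation}
\label{Eq:Elementary}
\frac{pT_{n,p}^2}{n}=\ell_{n,p},\qquad e^{\ell_{n,p}/2}\leq\frac{\bar T_n^2}{T_{n,p}^2}=\frac{e^{\ell_{n,p}}-1}{\ell_{n,p}}\leq e^{\ell_{n,p}},\qquad n=\bar T_n^{2s+(d+1)/2}.
\end{equation}
Moreover, $T_{n,p}$ is decreasing in $p$, so $T_{n,p}^2\geq\log2$ when $p\leq n$.

\subsection{Proofs from Section~\ref{Sec:Known}}

Let $\mathbf{W}$ be the $n\times p$ design matrix, whose entries here are independent and standard normal, and let $H$ be the orthogonal projection onto its column space. The distribution of $H$ is invariant under orthogonal conjugation. In particular, $H_{11}$ is distributed as $\sum_{i\leq p}\xi_i^2/\sum_{i\leq n}\xi_i^2$, where $\xi\sim N_n(0,I)$. Chernoff's bound, applied to the numerator and the denominator, shows that for each $\theta\in(0,1)$ there exists $c_\theta>0$ with
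\begin{equation}
\label{Eq:Beta}
\Pb(H_{11}<\theta p/n)\leq2e^{-c_\theta p}.
\end{equation}
We use the second moment method \citep[e.g.][]{IS03}. Integrating out $\beta$ destroys the independence of the observations on which that method usually relies. Identity \eqref{Eq:Product} below restores a product structure, at the price of complex-valued factors.

\begin{lemma}
\label{Lemma:Chi}
Let $n\geq2$ and $1\leq p\leq n$, and fix finitely many frequencies $t_l>0$. Let $h$ and $h'$ be independent of each other and of $H$, and uniformly distributed on a finite set $\mathcal{G}$ of functions of the form $h(x,z)=\sum_lh_l(x)\sin(t_lz)$, where the $h_l$ are bounded, $\int h_l=0$ and $|h|\leq1/2$. There is a complex matrix $\Lambda$, depending only on $H$ and the frequencies, with
\begin{equation}
\label{Eq:Lambda}
|\Lambda_{ll'}|\leq\exp\bigl\{-H_{11}t_lt_{l'}-(t_l-t_{l'})^2/4\bigr\},
\end{equation}
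such that, writing $\kappa:=\sum_{l,l'}\Lambda_{ll'}\int h_lh'_{l'}$, every $\psi\in\Psi_q$ satisfies
\[
\inf_{\beta\in\R^p,\,h\in\mathcal{G}}\E_{P_{\beta,h}}(\psi)\leq q+\bigl\{\E(e^{n|\kappa|}-1)\bigr\}^{1/2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1:} We express the second moment in terms of two error vectors. Give $\beta$ the prior $N_p(0,\tau^2I)$, independently of $h$. Let $\mathbb{Q}_0$ and $\mathbb{Q}_1$ be the resulting mixtures of $P_{\beta,0}^n$ and $P_{\beta,h}^n$, and let $\chi^2_\tau$ be the $\chi^2$ divergence of $\mathbb{Q}_1$ from $\mathbb{Q}_0$. By Cauchy--Schwarz, the infimum in the statement is at most $q+(\chi_\tau^2)^{1/2}$ for every $\tau$.

The likelihood ratio $d\mathbb{Q}_1/d\mathbb{Q}_0$ is the average of $\prod_i\{1+h(X_i,Y_i-W_i^T\beta)\}$ over $h$ and over the posterior distribution of $\beta$ under $\mathbb{Q}_0$. Draw the data from $\mathbb{Q}_0$, draw $\beta$ and $\beta'$ independently from this posterior, and put $\epsilon_i:=Y_i-W_i^T\beta$ and $\epsilon_i':=Y_i-W_i^T\beta'$. The $X_i$ are uniform and independent of $(\epsilon,\epsilon')$, so integrating them out gives
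\begin{equation}
\label{Eq:Replica}
1+\chi_\tau^2=\E\prod_{i=1}^n\biggl\{1+\int h(x,\epsilon_i)h'(x,\epsilon_i')\,dx\biggr\}.
\end{equation}
Given $\mathbf{W}$, the vectors $\epsilon$ and $\epsilon'$ are jointly normal, and each is $N_n(0,I)$. The posterior covariance of $\beta$ is $(\mathbf{W}^T\mathbf{W}+\tau^{-2}I)^{-1}$, so by the law of total variance their cross-covariance is $I-\mathbf{W}(\mathbf{W}^T\mathbf{W}+\tau^{-2}I)^{-1}\mathbf{W}^T$. This tends to $I-H$ as $\tau\to\infty$. The integrand in \eqref{Eq:Replica} is bounded and continuous in $(\epsilon,\epsilon')$, so $\chi^2_\tau$ has a limit $\chi^2_\infty$, given by \eqref{Eq:Replica} with cross-covariance $I-H$. We work with this limiting pair from now on.

\medskip
\textbf{Step 2:} We compute its characteristic function. For $t,t'\in\R^n$, put $u:=(t+t')/2$ and $v:=(t-t')/2$. Given $H$, the variance of $t^T\epsilon-t'^T\epsilon'$ is $|t-t'|^2+2t^THt'$, so
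\[
\E e^{\ii(t^T\epsilon-t'^T\epsilon')}=e^{-2|v|^2}\E\exp\bigl(-|Hu|^2+|Hv|^2\bigr).
\]
For $\lambda\in\R$, let $A$ be the $n\times2$ matrix with columns $u$ and $\lambda v$, and write $A=\Theta(A^TA)^{1/2}$ with $\Theta^T\Theta=I_2$. Then $|Hu|^2+\lambda^2|Hv|^2=\tr(\Theta^TH\Theta A^TA)$, and $\Theta^TH\Theta$ is distributed as the leading $2\times2$ block of $H$. Hence
\[
\E\exp\bigl(-|Hu|^2-\lambda^2|Hv|^2\bigr)=\E\exp\bigl(-H_{11}|u|^2-2\lambda H_{12}u^Tv-\lambda^2H_{22}|v|^2\bigr).
\]
As $H$ is bounded, both sides are entire functions of $\lambda$, so they also agree at $\lambda=\ii$. Therefore
\begin{equation}
\label{Eq:Product}
\E e^{\ii(t^T\epsilon-t'^T\epsilon')}=\E\prod_{i=1}^nQ(t_i,t_i'),
\end{equation}
where, for real $t$ and $t'$,
\[
Q(t,t'):=\exp\biggl\{-H_{11}\frac{(t+t')^2}4-(2-H_{22})\frac{(t-t')^2}4-\ii H_{12}\frac{t^2-t'^2}2\biggr\}.
\]

\medskip
\textbf{Step 3:} Each factor in \eqref{Eq:Replica} is a trigonometric polynomial in $(\epsilon_i,\epsilon_i')$. Expand the product and apply \eqref{Eq:Product} to each term. Since $Q(0,0)=1$ and $Q(-t,-t')=Q(t,t')$, we obtain
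\[
1+\chi_\infty^2=\E\{(1+\kappa)^n\},\qquad\text{with }\Lambda_{ll'}:=\tfrac12\{Q(t_l,t_{l'})-Q(t_l,-t_{l'})\}.
\]
Now $H_{11},H_{22}\in[0,1]$ and $(t+t')^2/4=tt'+(t-t')^2/4$, so both $|Q(t_l,t_{l'})|$ and $|Q(t_l,-t_{l'})|$ are bounded by the right-hand side of \eqref{Eq:Lambda}. The lemma follows because $|(1+\kappa)^n-1|\leq e^{n|\kappa|}-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Lower}]
The classes increase with $L$, so we may take $L=105$. Write $\ell:=\ell_{n,p}$ and set
\[
\nu:=s+(d+1)/4,\qquad M:=\lceil\nu^{1/2}T_{n,p}\rceil,\qquad a^2:=c_0M^{-2s},
\]
where $c_0>0$ will be chosen small. Fix a smooth function $\zeta$, compactly supported in $(0,1)^d$, with $\int\zeta=0$ and $\int\zeta^2=1$. Let $\mathcal{G}$ consist of the functions
\[
h_\omega(x,z):=\frac a{M^{1/2}}\sum_{j\in\{0,\ldots,M-1\}^d}\ \sum_{l=M+1}^{2M}\omega_{jl}\,\zeta(Mx-j)\sin(2\pi lz),\qquad\omega_{jl}\in\{-1,1\}.
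\]

We first check that $P_{\beta,h}\in\mathcal{P}'_p(s,L)$ for $h\in\mathcal{G}$ and small $c_0$. We have $|h|\lesssim aM^{1/2}\leq c_0^{1/2}$, so $|h|\leq1/2$, and (i) is immediate. The function $h$ has period one in $z$, and
\begin{equation}
\label{Eq:Periodise}
\sum_{k\in\mathbb{Z}}\phi(z+k)\leq2,\qquad\sum_{k\in\mathbb{Z}}\phi(z+k)^2\geq\frac1{10}.
\end{equation}
By orthogonality of the sines, $\sup_x\int\phi\,(\partial_zh)^2\,dz\lesssim a^2M^2\leq c_0$. The Fisher information in (ii) is at most $3+4\int\phi\,(\partial_zh)^2\,dz$ and the fourth moment equals $3$, so (ii) holds. Next, $g=\phi h$ and $m(x)=\int z\phi(z)h(x,z)\,dz$, and we extend both by zero for $x\notin[0,1]^d$. Every partial derivative of $h$ of order $k$ has squared $L_2([0,1]^{d+1})$ norm at most a constant multiple of $a^2M^{2k}$. Since $\phi$ and its derivatives decay rapidly, it follows that $\|g\|_{H^k}^2+\|m\|_{H^k}^2\lesssim a^2M^{2k}$ for $k=0$ and $k=\lceil s\rceil$. By H\"older's inequality the same is true for $k=s$, which gives (iii). Finally, $\int_{[0,1]^{d+1}}h^2=a^2/2$, so \eqref{Eq:Periodise} yields
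\[
I(P_{\beta,h})\leq\iint\phi h^2\leq a^2,\qquad D(P_{\beta,h})=\iint\phi^2h^2\geq\frac{a^2}{20}\gtrsim c_0b_{n,p}.
\]

By Lemma~\ref{Lemma:Chi}, it now suffices to show that $\E(e^{n|\kappa|}-1)\lesssim c_0$ for small $c_0$. With $\omega_j:=(\omega_{jl})_l$, we have
\[
\kappa=\frac{a^2}{M^{d+1}}\sum_j\omega_j^T\Lambda\omega_j'.
\]
Bounding the row and column sums of $\Lambda$ by means of \eqref{Eq:Lambda} gives $\|\Lambda\|_{\op}\leq2\exp(-4\pi^2H_{11}M^2)$. Thus $|\kappa|\leq2a^2$. Moreover, given $H$ and $\omega'$, the variable $n\kappa$ is a Rademacher sum whose vector of coefficients has norm at most
\[
y:=2na^2M^{-(d+1)/2}e^{-4\pi^2H_{11}M^2}=2c_0\Bigl(\frac{\bar T_n}M\Bigr)^{2\nu}e^{-4\pi^2H_{11}M^2}\leq2c_0\exp\bigl(\nu\ell-4\pi^2H_{11}M^2\bigr),
\]
where we used \eqref{Eq:Elementary}. When $y\leq1$, Cauchy--Schwarz and Hoeffding's inequality for the real and imaginary parts give
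\begin{equation}
\label{Eq:Rademacher}
\E(e^{n|\kappa|}-1\,|\,H)\leq\E(n|\kappa|e^{n|\kappa|}\,|\,H)\lesssim y.
\end{equation}
If $p\leq p_n^*$, then $e^\ell\leq2$ and $y\leq2^{\nu+1}c_0$, so we are done. Suppose then that $p>p_n^*$. On the event $\{H_{11}\geq p/(2n)\}$ we have $4\pi^2H_{11}M^2\geq\nu\ell$, so $y\leq2c_0$ and \eqref{Eq:Rademacher} applies. On the complementary event we use the bound
\[
n|\kappa|\leq2na^2\leq\frac{2c_0n}{M^2}\leq\frac{2c_0p}{\ell}\leq3c_0p,
\]
which holds because $s\geq1$ and $\ell\geq\log2$. By \eqref{Eq:Beta}, this event contributes at most $2(e^{3c_0p}-1)e^{-c_{1/2}p}$. For $c_0\leq c_{1/2}/6$, this is at most $6c_0pe^{-c_{1/2}p/2}\lesssim c_0$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Resolution}]
Suppose first that $\liminf t/t_*>1$, and choose $\theta<1$ with $\theta t\geq t_*$ for large $n$. Apply Lemma~\ref{Lemma:Chi} with $\mathcal{G}=\{h\}$, so that $n|\kappa|\leq na^2e^{-H_{11}t^2}$. On $\{H_{11}\geq\theta p/n\}$ this is at most $(na^2)^{1-1/\theta}\to0$. The complementary event contributes at most $2\exp(na^2-c_\theta p)\to0$ to $\E(e^{n|\kappa|}-1)$. Since the constant test $\psi=q$ belongs to $\Psi_q$, the first claim follows.

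Now suppose that $\limsup t/t_*<1$, and choose $\theta\in(1,4/3)$ with $\theta t\leq t_*$ for large $n$. Let $\hat\epsilon=(I-H)\epsilon$ be the vector of least squares residuals, and reject when
\[
Z:=n^{-1/2}\sum_{i=1}^n\sin(2\pi X_{i1})\sin(t\hat\epsilon_i)\geq q^{-1/2}.
\]
The distribution of $Z$ does not depend on $\beta$. Under $P_{\beta,0}$ we have $\E(Z^2)\leq1$, so this test belongs to $\Psi_q$. Under $P_{\beta,h}$, given $\mathbf{W}$ and $\epsilon$, the $X_i$ are independent and $\sin(2\pi X_{i1})$ has mean $(a/2)\sin(t\epsilon_i)$. Hence
\[
Z=\frac a{4n^{1/2}}\biggl\{\sum_{i=1}^n\cos\bigl(t(H\epsilon)_i\bigr)-\sum_{i=1}^n\cos\bigl(t(2\epsilon-H\epsilon)_i\bigr)\biggr\}+O_P(1).
\]
The vectors $H\epsilon$ and $2\epsilon-H\epsilon$ are spherically symmetric. Comparing norms, we see that they are distributed as $H_{11}^{1/2}\xi$ and $(4-3H_{11})^{1/2}\xi$ respectively, where $\xi\sim N_n(0,I)$ is independent of $H$. As $p\to\infty$, we have $H_{11}\leq\theta p/n\leq2/3$ with probability tending to one. By Chebyshev's inequality conditionally on $H_{11}$, the first sum is therefore at least $ne^{-\theta t^2p/(2n)}-O_P(n^{1/2})$, and the second is at most $ne^{-t^2}+O_P(n^{1/2})$. Since $t\geq1$, we have $e^{-t^2}\leq e^{-2/3}e^{-\theta t^2p/(2n)}$. We conclude that
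\[
Z\geq\tfrac14(1-e^{-2/3})(na^2)^{(1-1/\theta)/2}-O_P(1),
\]
so $Z\to\infty$ in probability.
\end{proof}

\subsection{Proofs from Section~\ref{Sec:Unknown}}

\begin{proof}[Proof of Lemma~\ref{Lemma:Size}]
Let $\beta$ be as in $H_0$, and condition on the covariates of the first two groups. If either matrix $G$ is singular, then $S=0$. Otherwise, $\delta_2=G^{-1}\sum_iV_i(\epsilon_i-\epsilon_i')$ has the same distribution as $-\delta_2$. Moreover, $\delta_1$, $\delta_2$, the errors of the third group and the covariates of the third group are mutually independent. Their joint distribution is thus unchanged if we replace $\delta_2$ by $-\delta_2$ and simultaneously exchange $(X_i,W_i)$ with $(X_i',W_i')$ for all $i$ in the third group. By \eqref{Eq:R}, this operation fixes every $R_i$, so it sends $S$ to $-S$. It follows that, given $S_0$, the $K$ events $\{\langle S_0,S_k\rangle>0\}$ are independent and each has probability at most $1/2$.
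\end{proof}

Theorem~\ref{Thm:Power} is proved after three lemmas, for which we fix the following setting. Let $P\in\mathcal{P}_p(s,L)$ and $1\leq p\leq cN$, where $c\in(0,1)$ is sufficiently small in terms of $d,s$ and $L$. Write
\[
\ell:=\ell_{N,p}=pT^2/N,\qquad b:=b_{N,p},\qquad b_0:=\bar T_N^{-2s}.
\]
By \eqref{Eq:Elementary} and the fact that $s\geq1$,
\begin{equation}
\label{Eq:Slack}
\max\{N^{-1},J^{-2s}\}\leq b_0,\qquad\frac{\{J^d(1+T)\}^{1/2}}N\lesssim b_0,\qquad(1+\ell)^2e^{\ell/4}b_0\lesssim b.
\end{equation}
The decoy residuals are unchanged by invertible linear transformations of $W$, so we may assume that $\Sigma=I$. We use $(X,W,X',W',U_1,U_2)$ for a generic pair of covariates and the corresponding vectors in \eqref{Eq:R}. By (i) and Minkowski's inequality, if $U$ is any of $U_1$, $U_2$ and $W-W'$, then
\begin{equation}
\label{Eq:Moments}
\E\{(v^TU)^8|X,X'\}\lesssim|v|^8\ \text{ for all }v\in\R^p,\qquad\E(|U|^8|X,X')\lesssim p^4.
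\end{equation}

We need the following result of \citet{O16}. Let $V_1,\ldots,V_k$ be independent and identically distributed in $\R^p$, with $\{\E(v^TV_1)^4\}^{1/2}\leq A\,\E(v^TV_1)^2<\infty$ for all $v$. Then there is a universal constant $C_0$ such that, for each $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\frac1k\sum_{i=1}^kV_iV_i^T\succeq\biggl[1-C_0A\Bigl\{\frac{p+2\log(2/\alpha)}k\Bigr\}^{1/2}\biggr]\E(V_1V_1^T).
\]
In \eqref{Eq:LS} we have $\E(V_1V_1^T)=2I$. Put $G_i:=G-V_iV_i^T$, $\mathcal{E}:=\{G\succeq NI\}$ and $\mathcal{E}_i:=\{G_i\succeq NI\}\subseteq\mathcal{E}$. Taking $k=N-1$, we find $c'>0$, depending only on $L$, such that
\begin{equation}
\label{Eq:Good}
\Pb(\mathcal{E}^c)\leq\Pb(\mathcal{E}_i^c)\lesssim e^{-c'N}.
\end{equation}
With $\eta_i:=\epsilon_i-\epsilon_i'$, define the truncated estimation error
\[
\delta:=\mathbbm{1}_{\mathcal{E}}\,G^{-1}\sum_{i=1}^NV_i\eta_i .
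\]
From now on, $S$ denotes the contrast computed from \eqref{Eq:R} with $\delta_1$ and $\delta_2$ truncated in this way, so that they are independent copies of $\delta$. It agrees with the original contrast outside an event of probability $\lesssim e^{-c'N}$. Let $\mathcal{C}$ be the $\sigma$-algebra generated by the covariates of the group from which $\delta$ is computed, and let $\bar\delta:=\E(\delta|\mathcal{C})$ and $\chi(w):=\E(e^{-\ii w^T\delta})$.

\begin{lemma}
\label{Lemma:Delta}
The following statements hold.
\begin{enumerate}[(a)]
\item $\E|\delta|^4\lesssim1$ and $\E|\bar\delta|^2\lesssim(p/N)\|m\|_2^2$.
\item There is a continuous, even function $\chi_0:\R^p\to(0,1]$ such that, for all $w\in\R^p$,
\[
-\log\chi_0(w)\lesssim\frac{|w|^2}N,\qquad|\chi(w)-\chi_0(w)|\lesssim\E|w^T\bar\delta|+\frac{|w|^3}{N^2}.
\]
\item If $F:\R^p\to\R$ is twice continuously differentiable, with $|\nabla F|\leq1$ and $\|\nabla^2F\|_{\op}\leq T$ everywhere, then $\Var F(\delta)\lesssim(1+\ell)/N$.
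\end{enumerate}
\end{lemma}

\begin{proof}
By (ii), given $\mathcal{C}$ the $\eta_i$ are independent, with means $\mu_i:=m(X_i)-m(X_i')$ and with $\E(\eta_i^4|\mathcal{C})\lesssim1$.

(a) Fitted values are obtained by orthogonal projection, so $N|\delta|^2\leq\delta^TG\delta\leq\sum_i\eta_i^2$. This gives the first bound. By (ii) and the definition of $\beta_0$, we have $\E(V_i\mu_i)=2\Cov(W,\epsilon)=0$. Hence, by \eqref{Eq:Moments},
\[
\E|\bar\delta|^2\leq\frac1{N^2}\E\Bigl|\sum_{i=1}^NV_i\mu_i\Bigr|^2=\frac1N\E(|V_1|^2\mu_1^2)\lesssim\frac pN\|m\|_2^2.
\]

(b) Put $a_i:=\mathbbm{1}_{\mathcal{E}}w^TG^{-1}V_i$ and $\sigma_i^2:=\Var(\eta_i|\mathcal{C})$, and define
\[
\chi_0(w):=\E\exp\Bigl(-\frac12\sum_{i=1}^Na_i^2\sigma_i^2\Bigr).
\]
The first bound holds because $\sum_ia_i^2\leq|w|^2/N$. Next, $w^T\delta=w^T\bar\delta+\sum_ia_i(\eta_i-\mu_i)$. By a Taylor expansion, $\E(e^{-\ii a_i(\eta_i-\mu_i)}|\mathcal{C})$ and $e^{-a_i^2\sigma_i^2/2}$ differ by at most a constant multiple of $|a_i|^3$. Replacing one factor at a time gives
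\[
|\chi(w)-\chi_0(w)|\lesssim\E|w^T\bar\delta|+\sum_{i=1}^N\E|a_i|^3.
\]
On $\mathcal{E}_i$, the Sherman--Morrison formula yields
\begin{equation}
\label{Eq:SM}
G^{-1}V_i=\frac{G_i^{-1}V_i}{1+V_i^TG_i^{-1}V_i},
\end{equation}
so $|a_i|\leq|(G_i^{-1}w)^TV_i|$. Here $G_i$ is independent of $V_i$, and $|G_i^{-1}w|\leq|w|/N$. On $\mathcal{E}_i^c$ we use $|a_i|\leq|w|$. By \eqref{Eq:Moments} and \eqref{Eq:Good}, we obtain $\E|a_i|^3\lesssim|w|^3/N^3$, which proves (b).

(c) Let $\delta^{(i)}:=\mathbbm{1}_{\mathcal{E}_i}G_i^{-1}\sum_{j\neq i}V_j\eta_j$. This is independent of the $i$th pair, and $\E|\delta^{(i)}|^4\lesssim1$ as in (a). By the Efron--Stein inequality,
\[
\Var F(\delta)\leq\sum_{i=1}^N\E\bigl[\{F(\delta)-F(\delta^{(i)})\}^2\bigr].
\]
On $\mathcal{E}_i$, we have by \eqref{Eq:SM} that
\[
\delta-\delta^{(i)}=G^{-1}V_i(\eta_i-V_i^T\delta^{(i)})=r_iG_i^{-1}V_i,\qquad\text{where }|r_i|\leq|\eta_i|+|V_i^T\delta^{(i)}|.
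\]
Set $r_i:=0$ on $\mathcal{E}_i^c$. By \eqref{Eq:Moments} and Cauchy--Schwarz, $\E(r_i^4)\lesssim1$ and $\E(r_i^4|V_i|^4)\lesssim p^2$. On $\mathcal{E}_i$, Taylor's theorem gives
\[
|F(\delta)-F(\delta^{(i)})|\leq|r_i|\,\bigl|\{G_i^{-1}\nabla F(\delta^{(i)})\}^TV_i\bigr|+\frac{Tr_i^2|V_i|^2}{2N^2}.
\]
The vector in braces has norm at most $1/N$ and does not depend on the $i$th pair. The event $\mathcal{E}_i$ therefore contributes $\lesssim N^{-2}+T^2p^2N^{-4}\leq(1+\ell)N^{-2}$ to the $i$th term. On $\mathcal{E}_i^c$, we have $|F(\delta)-F(\delta^{(i)})|\leq|\delta|$, and by (a) and \eqref{Eq:Good} this event contributes $\lesssim e^{-c'N/2}\lesssim N^{-2}$.
\end{proof}

Let $\mathcal{B}$ be the space of real functions in $L_2(\R)$ whose Fourier transforms vanish outside $[-T,T]$. Then \eqref{Eq:Kernel} is the reproducing kernel of the Hilbert space $\mathcal{H}$ of functions $v\otimes\iota+u$, with $v\in\mathcal{V}$ and $u\in\mathcal{V}\otimes\mathcal{B}$, under the squared norm $\|v\|_2^2+\iint u^2$. We identify the linear functional $S$ with an element of $\mathcal{H}$, so that \eqref{Eq:IP} is the inner product of $\mathcal{H}$, and we denote the norm by $\|\cdot\|$. Let $\Delta$ be the mean of $S$, so that $\Delta(u)=\E S(u)$, and let $\Gamma$ be its covariance operator.

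\begin{lemma}
\label{Lemma:Variance}
We have $\|\Gamma\|_{\op}\leq\{\tr(\Gamma^2)\}^{1/2}\lesssim(1+\ell)b_0$.
\end{lemma}

\begin{proof}
Let $u(x,z)$ be real and smooth in $z$, with $u$ and each of its $z$-derivatives bounded. Suppose that $\bar u:[0,1]^d\to[0,\infty)$ satisfies, for all $x,\tilde x\in[0,1]^d$ and $y\in\R$,
\begin{equation}
\label{Eq:Envelope}
\int u(x,z-y)^2f(z|\tilde x)\,dz\leq\bar u(x)^2,\qquad\int\{\partial_zu(x,z-y)\}^2f(z|\tilde x)\,dz\leq T^2\bar u(x)^2.
\end{equation}
We claim that
\begin{equation}
\label{Eq:VarClaim}
\Var S(u)\lesssim\frac{1+\ell}N\|\bar u\|_2^2 .
\end{equation}
Given $\delta_1$ and $\delta_2$, the variable $S(u)$ is an average of independent terms, so its conditional variance is $\lesssim\|\bar u\|_2^2/N$ by (ii) and \eqref{Eq:Envelope}. Its conditional mean is $F(\delta_1,\delta_2)$, where
\begin{align*}
F(w_1,w_2)&:=\E\,\Phi(X,X',U_1^Tw_1+U_2^Tw_2),\\
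\Phi(x,x',y)&:=\int\{u(x,z-y)-u(x',z-y)\}f(z|x)\,dz.
\end{align*}
Differentiate $\Phi$ once or twice in $y$, and integrate by parts to move one derivative onto $f$. Cauchy--Schwarz, the bound on the Fisher information and \eqref{Eq:Envelope} then give
\[
|\partial_y\Phi|\leq L^{1/2}\{\bar u(x)+\bar u(x')\},\qquad|\partial_y^2\Phi|\leq L^{1/2}T\{\bar u(x)+\bar u(x')\}.
\]
By \eqref{Eq:Moments}, in each of its two arguments $F$ has gradient of norm $\lesssim\|\bar u\|_2$ and Hessian of operator norm $\lesssim T\|\bar u\|_2$. Since $\delta_1$ and $\delta_2$ are independent,
\[
\Var F(\delta_1,\delta_2)\leq\E\Var\{F(\delta_1,\delta_2)|\delta_1\}+\E\Var\{F(\delta_1,\delta_2)|\delta_2\},
\]
and \eqref{Eq:VarClaim} follows from Lemma~\ref{Lemma:Delta}(c).

We use \eqref{Eq:VarClaim} in two cases. If $u\in\mathcal{V}\otimes\mathcal{B}$, then \eqref{Eq:Envelope} holds with $\bar u(x)^2=L^{1/2}\int u(x,z)^2\,dz$, by Plancherel's theorem and the bound $f\leq L^{1/2}$. If $u$ is the real or imaginary part of $v_j\otimes e_t$ with $|t|\leq T$, then it holds with $\bar u=|v_j|$.

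For $u=v\otimes\iota$ we argue directly. By \eqref{Eq:Moments}, the conditional variance of $S(u)$ is $\lesssim\|v\|_2^2(1+|\delta_1|^2+|\delta_2|^2)/N$, and the conditional mean is affine in $(\delta_1,\delta_2)$, with gradient of norm $\lesssim\|v\|_2$. Lemma~\ref{Lemma:Delta}(a) and (c) give $\Var S(v\otimes\iota)\lesssim(1+\ell)\|v\|_2^2/N$.

Together with the first case, this shows that $\|\Gamma\|_{\op}\lesssim(1+\ell)/N$. Together with the second case and \eqref{Eq:IP}, it shows that
\[
\tr(\Gamma)=\E\|S-\Delta\|^2\lesssim\frac{(1+\ell)J^d(1+T)}N.
\]
The lemma follows from the inequality $\tr(\Gamma^2)\leq\|\Gamma\|_{\op}\tr(\Gamma)$ and \eqref{Eq:Slack}.
\end{proof}

The last lemma shows that the signal is not cancelled along with the spurious dependence. Under the alternative, $\delta$ is no longer symmetric. By Lemma~\ref{Lemma:Delta} its asymmetry is controlled by $m$, and the purpose of the linear term in \eqref{Eq:IP} is to detect $m$ whenever this asymmetry matters.

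\begin{lemma}
\label{Lemma:Mean}
We have $D(P)\lesssim b+e^{\ell/4}\|\Delta\|^2$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\mathcal{V}$, extended linearly to complex functions. Piecewise polynomial approximation satisfies $\|h-\Pi h\|_2\lesssim J^{-s}\|h\|_{H^s}$ for $h\in H^s(\R^d)$ \citep{DS80}. Put
\[
f_t(x):=\int e^{\ii tz}f(z|x)\,dz,\qquad g_t(x):=\int e^{\ii tz}g(x,z)\,dz=f_t(x)-\E f_t(X).
\]
By Plancherel's theorem, $2\pi D(P)=\int\|g_t\|_2^2\,dt$. By (iii) and \eqref{Eq:Slack}, for every $T'>0$,
\begin{equation}
\label{Eq:Approx}
\|m-\Pi m\|_2^2+\int_\R\|g_t-\Pi g_t\|_2^2\,dt\lesssim b_0,\qquad\int_{|t|>T'}\|g_t\|_2^2\,dt\lesssim(T')^{-2s}.
\end{equation}
Also, (ii) implies that $\int\{\partial_zf(z|x)\}^2\,dz\leq L^{3/2}$, so
\begin{equation}
\label{Eq:Fisher}
\int_\R t^2\|f_t\|_2^2\,dt\lesssim1.
\end{equation}

\textbf{Step 1:} We bound $m$. For $v\in\mathcal{V}$, we have by \eqref{Eq:R} that
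\[
\Delta(v\otimes\iota)=\E\{v(X)m(X)\}-\E\bigl[\{v(X)-v(X')\}(U_1+U_2)^T\bigr]\E(\delta).
\]
By \eqref{Eq:Moments} and Lemma~\ref{Lemma:Delta}(a), the last term has modulus $\lesssim(p/N)^{1/2}\|v\|_2\|m\|_2$. Take $v=\Pi m$. Then $\|v\|_2\leq\|m\|_2$, so the left-hand side is at most $\|\Delta\|\|m\|_2$, while
\[
\E\{v(X)m(X)\}\geq L^{-1}\|m\|_2^2-L\|m-\Pi m\|_2\|m\|_2.
\]
Hence $\|m\|_2\lesssim\|\Delta\|+b_0^{1/2}+(p/N)^{1/2}\|m\|_2$. For sufficiently small $c$, we deduce that
\begin{equation}
\label{Eq:m}
\|m\|_2^2\lesssim\|\Delta\|^2+b_0 .
\end{equation}

\medskip
\textbf{Step 2:} We bound $g_t$ for $|t|\leq T$. Let $A_t^2:=\sum_j|\Delta(v_j\otimes e_t)|^2$, so that $\int_{-T}^TA_t^2\,dt\leq2\pi\|\Delta\|^2$. For $v$ in the complex span of $\mathcal{V}$, we have $|\Delta(v\otimes e_t)|\leq A_t\|v\|_2$ and, by (ii) and \eqref{Eq:R},
\begin{equation}
\label{Eq:MeanFormula}
\Delta(v\otimes e_t)=\E\bigl[\{v(X)-v(X')\}f_t(X)\chi(tU_1)\chi(tU_2)\bigr].
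\end{equation}
By Lemma~\ref{Lemma:Delta}(a) and (b) and \eqref{Eq:Moments}, for $k=1,2$,
\[
\E\bigl\{|\chi(tU_k)-\chi_0(tU_k)|\bigm|X,X'\bigr\}\lesssim|t|(\E|\bar\delta|^2)^{1/2}+\frac{|t|^3p^{3/2}}{N^2}\lesssim|t|\Bigl(\|m\|_2+\frac\ell{N^{1/2}}\Bigr).
\]
Replacing $\chi$ by $\chi_0$ therefore changes the right-hand side of \eqref{Eq:MeanFormula} by $\lesssim B_t\|v\|_2$, where $B_t:=|t|\|f_t\|_2(\|m\|_2+\ell N^{-1/2})$. By \eqref{Eq:Slack}, \eqref{Eq:Fisher} and \eqref{Eq:m},
\begin{equation}
\label{Eq:Bt}
\int_{-T}^TB_t^2\,dt\lesssim\|\Delta\|^2+(1+\ell)^2b_0 .
\end{equation}
Now define
\[
k_t(x,x'):=\E\{\chi_0(tU_1)\chi_0(tU_2)\,|\,X=x,X'=x'\}.
\]
Exchanging $(X,W)$ with $(X',W')$ fixes $U_1$ and changes the sign of $U_2$. Since $\chi_0$ is even, $k_t$ is symmetric. By Lemma~\ref{Lemma:Delta}(b), Jensen's inequality and \eqref{Eq:Moments}, there exists $C_1\geq1$, depending only on $d$, $s$ and $L$, such that $\exp(-C_1t^2p/N)\leq k_t\leq1$. By symmetry, the right-hand side of \eqref{Eq:MeanFormula}, with $\chi_0$ in place of $\chi$, equals
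\[
\tfrac12\E\bigl[\{v(X)-v(X')\}\{g_t(X)-g_t(X')\}k_t(X,X')\bigr].
\]
Since $\E g_t(X)=0$, for $v=\overline{g_t}$ this expression would be at least $L^{-1}\exp(-C_1t^2p/N)\|g_t\|_2^2$. Taking instead $v=\Pi\overline{g_t}$ changes it by $\lesssim\|g_t-\Pi g_t\|_2\|g_t\|_2$. As $\|\Pi\overline{g_t}\|_2\leq\|g_t\|_2$, we conclude that
\begin{equation}
\label{Eq:Frequency}
\|g_t\|_2\lesssim e^{C_1t^2p/N}\bigl(A_t+B_t+\|g_t-\Pi g_t\|_2\bigr).
\end{equation}

\medskip
\textbf{Step 3:} Let $T':=T/(8C_1)^{1/2}$, so that $e^{2C_1t^2p/N}\leq e^{\ell/4}$ for $|t|\leq T'$. Square \eqref{Eq:Frequency} and integrate over $|t|\leq T'$. By \eqref{Eq:Approx} and \eqref{Eq:Bt},
\[
D(P)\lesssim(T')^{-2s}+e^{\ell/4}\bigl\{\|\Delta\|^2+(1+\ell)^2b_0\bigr\}.
\]
Since $(T')^{-2s}\lesssim b$, the result follows from \eqref{Eq:Slack}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Power}]
We may assume that $D(P)\geq C_2b$ for a large constant $C_2$ depending only on $d,s$ and $L$, since otherwise the first inequality is trivial for $C\geq C_2$. Lemma~\ref{Lemma:Mean} then gives $\|\Delta\|^2\gtrsim e^{-\ell/4}D(P)$. By Lemma~\ref{Lemma:Variance} and \eqref{Eq:Slack},
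\[
\frac{\{\tr(\Gamma^2)\}^{1/2}}{\|\Delta\|^2}\lesssim\frac{(1+\ell)e^{\ell/4}b_0}{D(P)}\lesssim\frac b{D(P)}.
\]
For the truncated contrasts, $\langle S_0,S_k\rangle$ has mean $\|\Delta\|^2$ and variance $2\langle\Delta,\Gamma\Delta\rangle+\tr(\Gamma^2)$. By Chebyshev's inequality,
\[
\Pb\bigl(\langle S_0,S_k\rangle\leq0\bigr)\leq\frac{2\|\Gamma\|_{\op}}{\|\Delta\|^2}+\frac{\tr(\Gamma^2)}{\|\Delta\|^4}\lesssim\frac b{D(P)}.
\]
The truncation alters $S_0$ or $S_k$ with probability $\lesssim e^{-c'N}\lesssim b/D(P)$, because $b\geq1/N$ and $D(P)\lesssim1$. A union bound over $k=1,\ldots,K$ proves the first inequality. For the second, $p_N^*\leq p_n^*$ implies that $T_{N,p}^2\geq(N/n)T_{n,p}^2$.
\end{proof}

\subsection{Proof from Section~\ref{Sec:Boundary}}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
If $1\leq p\leq cn$ with $c$ sufficiently small, then $N\geq n/\{12(K+1)\}$ and Theorem~\ref{Thm:Power} applies. The decoy test is valid by Lemma~\ref{Lemma:Size}, and has power at least $1-\gamma$ whenever $D(P)$ exceeds a sufficiently large multiple of $b_{n,p}$. This proves the upper bound for $\rho_{n,p}$. The upper bound for $\rho'_{n,p}$ follows because $D(P)\geq I(P)/L^2$ on $\mathcal{P}_p'(s,L)$.

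Every valid test belongs to $\Psi_q$, so Theorem~\ref{Thm:Lower} with $\eta=(1-q-\gamma)/2$ gives the lower bound for $\rho_{n,p}$. The alternatives in that theorem lie in $\mathcal{P}'_p(s,L)$, so by \eqref{Eq:DI} it also gives the lower bound for $\rho'_{n,p}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Albert et al.(2022)]{ALMM22} Albert, M., Laurent, B., Marrel, A. and Meynaoui, A. (2022) Adaptive test of independence based on HSIC measures. \emph{Ann. Statist.}, \textbf{50}, 858--879.

\bibitem[Barber and Cand\`es(2015)]{BC15} Barber, R. F. and Cand\`es, E. J. (2015) Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.}, \textbf{43}, 2055--2085.

\bibitem[Berrett et al.(2021)]{BKS21} Berrett, T. B., Kontoyiannis, I. and Samworth, R. J. (2021) Optimal rates for independence testing via $U$-statistic permutation tests. \emph{Ann. Statist.}, \textbf{49}, 2457--2490.

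\bibitem[Berrett and Samworth(2017)]{BS17} Berrett, T. B. and Samworth, R. J. (2017) Nonparametric independence testing via mutual information. arXiv:1711.06642. Revised version in \emph{Biometrika}, \textbf{106} (2019), 547--566; we use the numbering of the preprint.

\bibitem[Butucea(2007)]{B07} Butucea, C. (2007) Goodness-of-fit testing and quadratic functional estimation from indirect observations. \emph{Ann. Statist.}, \textbf{35}, 1907--1930.

\bibitem[Dupont and Scott(1980)]{DS80} Dupont, T. and Scott, R. (1980) Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.}, \textbf{34}, 441--463.

\bibitem[Efromovich(2005)]{E05} Efromovich, S. (2005) Estimation of the density of regression errors. \emph{Ann. Statist.}, \textbf{33}, 2194--2227.

\bibitem[Einmahl and Van Keilegom(2008)]{EVK08} Einmahl, J. H. J. and Van Keilegom, I. (2008) Tests for independence in nonparametric regression. \emph{Statist. Sinica}, \textbf{18}, 601--615.

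\bibitem[El Karoui and Purdom(2016)]{EKP18} El Karoui, N. and Purdom, E. (2016) Can we trust the bootstrap in high-dimension? arXiv:1608.00696.

\bibitem[Fan(1991)]{F91} Fan, J. (1991) On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, \textbf{19}, 1257--1272.

\bibitem[Guan(2023)]{G24} Guan, L. (2023) A conformal test of linear models via permutation-augmented regressions. arXiv:2309.05482.

\bibitem[Hilbert et al.(2024)]{HMZ24} Hilbert, T., MacEachern, S. and Zhang, Y. (2024) Robust distribution-free tests for the linear model. Preprint.

\bibitem[Honor\'e and Powell(1994)]{HP94} Honor\'e, B. E. and Powell, J. L. (1994) Pairwise difference estimators of censored and truncated regression models. \emph{J. Econometrics}, \textbf{64}, 241--278.

\bibitem[Ingster and Suslina(2003)]{IS03} Ingster, Yu. I. and Suslina, I. A. (2003) \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

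\bibitem[Kim et al.(2022)]{KBW22} Kim, I., Balakrishnan, S. and Wasserman, L. (2022) Minimax optimality of permutation tests. \emph{Ann. Statist.}, \textbf{50}, 225--251.

\bibitem[Kuchibhotla et al.(2024)]{KBW24} Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024) The HulC: confidence regions from convex hulls. \emph{J. Roy. Statist. Soc. Ser. B}, \textbf{86}, 586--622.

\bibitem[Lei and Bickel(2021)]{LB21} Lei, L. and Bickel, P. J. (2021) An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika}, \textbf{108}, 397--412.

\bibitem[Li and Yuan(2019)]{LY19} Li, T. and Yuan, M. (2019) On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302.

\bibitem[Li et al.(2026)]{LZZ26} Li, Z., Zhou, H. and Zhang, Z. (2026) Group permutation testing in linear model: sharp validity, power improvement, and extension beyond exchangeability. arXiv:2601.17734.

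\bibitem[Mammen(1996)]{M96} Mammen, E. (1996) Empirical process of residuals for high-dimensional linear models. \emph{Ann. Statist.}, \textbf{24}, 307--335.

\bibitem[Neumeyer(2009)]{N09} Neumeyer, N. (2009) Testing independence in nonparametric regression. \emph{J. Multivariate Anal.}, \textbf{100}, 1551--1566.

\bibitem[Oliveira(2016)]{O16} Oliveira, R. I. (2016) The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, \textbf{166}, 1175--1194.

\bibitem[Sen and Sen(2014)]{SS14} Sen, A. and Sen, B. (2014) Testing independence and goodness-of-fit in linear models. \emph{Biometrika}, \textbf{101}, 927--942.

\bibitem[Shah and B\"uhlmann(2018)]{SB18} Shah, R. D. and B\"uhlmann, P. (2018) Goodness-of-fit tests for high dimensional linear models. \emph{J. Roy. Statist. Soc. Ser. B}, \textbf{80}, 113--135.

\bibitem[Wen et al.(2022)]{WWW22} Wen, K., Wang, T. and Wang, Y. (2022) Residual permutation test for regression coefficient testing. arXiv:2211.16182.

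\bibitem[Wornbard et al.(2026)]{WSMG26} Wornbard, J., Shen, Z., Meunier, D. and Gretton, A. (2026) Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526.

\end{thebibliography}
\end{document}
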